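# On functional observability of diagonalizable linear systems from polynomially many samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many output samples, taken at arbitrary instants, determine a given function of the state of a discrete-time linear system. We consider functionally observable systems whose observable part is nonsingular and diagonalizable, with $v\ge2$ distinct eigenvalues. The published bounds that depend only on $v$ grow at least exponentially. We show that there is a finite set $E_v$ of algebraic numbers such that any $\binom v2^2+1$ samples suffice, unless a ratio of two eigenvalues, one of which appears in the function, has a positive power in $E_v$. Pathological periods correspond to the element $1\in E_v$. In their absence, failure also requires $\binom v2+1$ of the instants to lie in an arithmetic progression whose number of terms is bounded in terms of $v$. Both statements follow from a theorem on the zeros of simple linear recurrences. Neither $E_v$ nor the bound on the progression is explicit. An example shows that $\binom v2$ samples do not suffice.

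## I. INTRODUCTION

Monitoring and feedback tasks often need only a few linear combinations of the state. Whether the outputs determine them is the question of functional observability [2]. If the outputs come from occasional laboratory tests or over a lossy network, the answer also depends on when they are measured. Krauss, Lopez and Müller [1] introduced sample-based functional observability for this situation and characterized it by a rank condition. Their condition tests a given sampling sequence. A designer who cannot choose the instants needs a number of samples that suffices wherever they fall.

In continuous time, such a number is available for each window length, and it is linear in the order of the system [3], [4]. In discrete time, an eigenvalue ratio that is a root of unity produces a pathological period, and infinitely many samples may then be insufficient. Sampling schemes for several classes of systems are given in [5], and observability under data losses is decided in [6] by means of Skolem's theorem.

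Without pathological periods, the problem is to bound the number of zeros of a linear recurrence. Bounds depending only on the order were proved in [7], [8] and improved in [9]. Even for $v$ simple eigenvalues, they are exponential in a power of $v$. Polynomial bounds are known over function fields [10], [11]. They need transcendental eigenvalue ratios, so they apply to no matrix with rational entries.

This paper shows that, for diagonalizable systems, a polynomial bound can fail only at roots of finitely many algebraic numbers. Suppose that the system is functionally observable and that its observable part is nonsingular and diagonalizable, with $v\ge2$ distinct eigenvalues. We prove that any $\binom v2^2+1$ samples suffice unless an eigenvalue ratio has a positive power in a finite set $E_v$ (Section IV). Only ratios involving a mode of the function are restricted, so the other modes may have pathological periods among themselves. For rational matrices of a given order, this excludes only finitely many values of the ratios. Those that are not roots of unity are harmless once the samples are far enough apart, with a spacing that depends only on the order. Section V treats least squares estimation and gives a quadratic lower bound. The proof is by compactness and does not give $E_v$ explicitly.

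The idea is to turn an infinite sequence of counterexamples into a holomorphic family, in which each sampling instant becomes a point of the plane. The Wronskian method of [10], [11] then applies. The passage to a family rests on a weak form of the Zilber–Pink conjecture for tori [12]. We prove this form in Section III by adapting the methods of Vojta, Faltings, Rémond and Habegger [14]–[17] and using a theorem of Bombieri, Masser and Zannier [18]. The abelian case of the conjecture has been announced in [13] and is not used here.

## II. PRELIMINARIES AND SETUP

We study the system
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\qquad z(t)=Fx(t),\tag{1}$$
with $x(t)\in\mathbb R^n$ and known input. Let $O(A,C)$ be the observability matrix. For integer instants $0\le t_1<\dots<t_k$, let $O_{\rm s}(A,C)$ be the matrix with block rows $CA^{t_i}$. The triple $(A,C,F)$ is functionally observable if $\ker O(A,C)\subseteq\ker O(A,F)$.

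**Definition 1 (Sample-based functional observability).** The triple $(A,C,F)$ is sample-based functionally observable for $\{t_i\}_{i=1}^k$ if
$$\ker O_{\rm s}(A,C)\subseteq\ker O(A,F).\tag{2}$$

By [1, Theorem 2], condition (2) holds exactly when the samples determine the trajectory of $z$. Let $A_{\rm ob}$ and $A_{\rm ob,F}$ be the maps induced by $A$ on $\mathbb R^n/\ker O(A,C)$ and $\mathbb R^n/\ker O(A,F)$.

**Assumption 1.** The triple $(A,C,F)$ is functionally observable, and $A_{\rm ob}$ is nonsingular and diagonalizable over $\mathbb C$, with $v\ge2$ distinct eigenvalues.

Throughout, $\Delta=\binom v2$.

**Definition 2 (Target ratio).** A target ratio is a quotient $\mu/\lambda$, where $\lambda$ is an eigenvalue of $A_{\rm ob,F}$ and $\mu\ne\lambda$ is an eigenvalue of $A_{\rm ob}$.

**Definition 3 (Grid).** A grid of length $L$ and step $m\ge1$ is a set of integers of the form $\{t_0,t_0+m,\dots,t_0+Lm\}$.

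## III. MULTIPLICATIVE RELATIONS ALONG A SEQUENCE

This section contains the arithmetic part of the argument. Only its notation and Theorem 1 are used later.

### A. Notation and known results

It is convenient to treat a sequence of counterexamples as a single object. Fix a nonprincipal ultrafilter on the indices $\kappa\in\mathbb N$. For a set $S$, let ${}^*S$ be the set of sequences in $S$, identified when they agree for almost all $\kappa$. Constant sequences are called *standard*. The field $\Omega={}^*\overline{\mathbb Q}$ is algebraically closed and has the cardinality of $\mathbb C$, so it is isomorphic to $\mathbb C$. Zariski closures and transcendence degrees, written $\operatorname{td}$, have their ordinary meaning in this field.

In ${}^*\mathbb R$, we write $a=O(b)$ if $|a|\le cb$ for some standard $c>0$, and $a=o(b)$ if this holds for all standard $c>0$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. An element $a=O(1)$ differs by $o(1)$ from a unique real number $\operatorname{st}(a)$. All other elements are called *infinite*.

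Let $h$ be the absolute logarithmic Weil height. For a tuple, or the coefficient vector of a polynomial, we use $h(\beta)=\sum_{\mathfrak p}\log\max(1,\max_i|\beta_i|_{\mathfrak p})$. Sums over places carry the usual weights. The set $\mathbb K_0=\{h=O(1)\}$ is an algebraically closed subfield of $\Omega$. So is $\{h=o(H)\}$ for every infinite $H>0$. Such subfields also appear in [24].

For $\xi\in(\Omega^\times)^M$ and $e\in{}^*\mathbb R^M$, define the seminorm
$$\|e\|_\xi=\sum_{\mathfrak p}\Big|\sum_ie_i\log|\xi_i|_{\mathfrak p}\Big|.$$
For integer $e$ it equals $2h(\xi^e)$, where $\xi^e=\prod\xi_i^{e_i}$. By Kronecker's theorem, the ${}^*\mathbb Q$-space
$$K(\xi)=\{e\in{}^*\mathbb Q^M:\|e\|_\xi=0\}$$
records the multiplicative relations of $\xi$, with exponents that may depend on $\kappa$. We call $\xi$ *independent* if $\xi^e\ne1$ for all nonzero standard $e\in\mathbb Z^M$.

Subspaces are tacitly extended to larger fields of scalars. For a subspace $\Lambda\subseteq\mathbb Q^M$, let $\xi^\Lambda$ be the tuple of the $\xi^e$, with $e$ running through a basis of $\Lambda\cap\mathbb Z^M$. Then $K(\xi^\Lambda)$ is identified with $K(\xi)\cap\Lambda$.

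We use three published results.

**(T1) Points of bounded height** [18, Lemma 8.1]. Let $X\subsetneq\mathbb G_m^M$ be irreducible over $\overline{\mathbb Q}$, of dimension $d$. Call an irreducible $Y\subseteq X$ torsion-anomalous if $\dim Y\ge1$ and $Y$ lies in an algebraic subgroup of codimension greater than $d-\dim Y$. Among the points of $X$ of bounded height, only finitely many lie in an algebraic subgroup of codimension greater than $d$ and on no torsion-anomalous subvariety.

**(T2) Zhang's absolute Siegel lemma** [19, Lemme 4.7]. Consider a homogeneous linear system over $\overline{\mathbb Q}$ with $U$ unknowns, at most $U/2$ equations, and coefficient array of height $h_0$. It has a nonzero solution of height at most $h_0+O(\log U)$.

**(T3) Faltings' product theorem** [15], [20]. The *index* of a power series in blocks of variables $s_1,\dots,s_\ell$, for weights $\delta_j$, is the least value of $\sum_j|\mu_j|/\delta_j$ over its monomials $s^\mu$. Given the block sizes and $\varepsilon>0$, there is a constant $c$ with the following property. Let $G\neq0$ be a polynomial over $\overline{\mathbb Q}$ of degree at most $\delta_j$ in block $j$, where $\delta_j\ge c\,\delta_{j+1}$ and $\delta_\ell\geq c$. If $G$ has index at least $\varepsilon$ at $(p_1,\dots,p_\ell)$, then some $p_j$ is a zero of a nonzero polynomial of degree at most $c$ and height at most $c\,(h(G)+\delta_1+\dots+\delta_\ell)/\delta_j$. (The case $\ell=1$ follows by adding an unused variable, evaluated at a point of very large height.)

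The next lemma is a form of Ax's theorem [21], and we include his short argument. For a tuple $\eta$ of nonzero field elements, put $\partial\log\eta=(\partial\eta_i/\eta_i)_i$ and $\omega_e=\sum_ie_i\,d\eta_i/\eta_i$.

**Lemma 1.** Let $\mathcal D$ be a set of derivations of a field $\mathcal F$ of characteristic zero, with field of constants $\mathcal C$, and let $\eta\in(\mathcal F^\times)^M$. Let $\varrho$ be the rank of the vectors $\partial\log\eta$, $\partial\in\mathcal D$, and let $\Lambda\subseteq\mathbb Q^M$ consist of the rational vectors orthogonal to them. If a subspace $K\subseteq\mathcal C^M$ is orthogonal to them, then
$$\operatorname{td}(\eta/\mathcal C)\ge\varrho+\dim K-\dim(K\cap\Lambda).$$

*Proof.* The differentials $\omega_e$ over $\mathcal C$, with $e\in\mathcal F^M$, form a space of dimension $\operatorname{td}(\eta/\mathcal C)$. Those annihilated by $\mathcal D$ have codimension $\varrho$ in it. It therefore suffices to show that the forms $\omega_{e^i}$ are $\mathcal F$-independent whenever the vectors $e^i\in K$ are independent modulo $\Lambda$.

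Take a shortest relation $\sum f_i\omega_{e^i}=0$, with one $f_i$ equal to $1$. The forms are closed and annihilated by each $\partial\in\mathcal D$, so their Lie derivatives vanish. Hence $\sum(\partial f_i)\omega_{e^i}=0$, and minimality gives $f_i\in\mathcal C$.

Write $\sum f_ie^i=\sum b_ln^l$, with $n^l\in\mathbb Z^M$ and with $b_l\in\mathcal C$ linearly independent over $\mathbb Q$. Taking residues in $\sum b_l\omega_{n^l}=0$ shows that $\eta^{n^l}$ has no zeros or poles on a normal projective model of $\mathcal C(\eta)$. It is thus algebraic over $\mathcal C$, so $n^l\in\Lambda$. This contradicts the choice of the $e^i$. ∎

### B. Points of bounded height

**Lemma 2.** If $\xi$ is independent and $h(\xi)=O(1)$, then $\operatorname{td}(\xi)\ge\dim K(\xi)$.

*Proof.* We use induction on $M$, the case $M=0$ being trivial. Let $X$ be the Zariski closure of $\xi$ over $\overline{\mathbb Q}$, and suppose that $d=\dim X<\dim K(\xi)$. The point $\xi$ is not standard, since otherwise $K(\xi)=0$.

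By (T1), almost every term of the sequence $\xi$ lies on a torsion-anomalous subvariety $Y_\kappa$. We may assume that $Y_\kappa$ has a fixed dimension $\varrho\ge1$ and lies in a subgroup of fixed codimension $c>d-\varrho$. The characters defining these subgroups span a subspace $K'\subseteq K(\xi)$ of dimension $c$.

Let $\mathcal F$ be the ultraproduct of the function fields $\overline{\mathbb Q}(Y_\kappa)$, with coordinate functions $\eta$. Let $\mathcal D$ consist of all sequences of derivations. Its field of constants is $\Omega$, and the vectors $\partial\log\eta$ have rank $\varrho$ and are orthogonal to $K'$. Lemma 1 gives a proper subspace $\Lambda$ with
$$\operatorname{td}(\eta/\Omega)\ge\varrho+c-\dim(K'\cap\Lambda)>d-\dim K(\xi^\Lambda).$$

The Zariski closure of $\eta$ over $\Omega$ lies in $X$ and contains $\xi$, and $\eta^\Lambda$ is constant. This closure therefore lies in the fiber through $\xi$ of the monomial map defined by $\Lambda$. Since $\xi$ is generic in $X$, that fiber has dimension $d-\operatorname{td}(\xi^\Lambda)$. Thus $\operatorname{td}(\xi^\Lambda)<\dim K(\xi^\Lambda)$, contrary to the induction hypothesis. ∎

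### C. Points of large height

Let $X\subseteq(\mathbb C^\times)^M$ be irreducible of dimension $d$, with coordinate functions $\eta$. A *chart* is a smooth point on a birational model of $X$, with local parameters in which each $\eta_i$ is a unit times a Laurent monomial. The exponents define a linear map $\nu:\mathbb Z^M\to\mathbb Z^d$. Monomials $\eta^e$ with distinct values $\nu(e)$ are linearly independent on $X$, because their lowest terms differ.

**Lemma 3.** If $\theta\in\bigwedge^d\mathbb C^M$ is annihilated by $\bigwedge^d\nu$ for every chart, then the $d$-form obtained from $\theta$ through $e\mapsto\omega_e$ vanishes on $X$.

*Proof.* The conditions on $\theta$ are rational, so we may assume that $\theta$ is rational. Choose a smooth projective model and a simple normal crossings divisor such that all $\eta_i$ are units on its complement $X^\circ$. The form has logarithmic poles. Its iterated residues at the $d$-fold crossings are values of $\bigwedge^d\nu$ at $\theta$, so they vanish.

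In the mixed Hodge structure on $H^d(X^\circ,\mathbb C)$, its class therefore lies in $\mathrm F^d\cap\mathrm W_{2d-1}$. The class is $(2\pi i)^d$ times a rational class, so it also lies in $\overline{\mathrm F^d}$. These three spaces have zero intersection. Logarithmic forms inject into cohomology [22, Section 3.2], so the form is zero. ∎

Call $\xi=(\xi_1,\dots,\xi_\ell)$, with blocks $\xi_j\in(\Omega^\times)^{M_j}$, *graded* if there are infinite numbers $H_j=o(H_{j+1})$ such that $h(\xi_j^e)\asymp H_j$ for all nonzero $e\in\mathbb Z^{M_j}$. In that case, let $X_j$ be the Zariski closure of $\xi_j$ over $\mathbb K_j=\{h=o(H_j)\}$. It has dimension $d_j\ge1$. Put
$$X=\prod_jX_j,\qquad N=\{e\in\mathbb R^M:\|(e_1/H_1,\dots,e_\ell/H_\ell)\|_\xi=o(1)\}.\tag{3}$$
We regard $X$ as a complex variety through an isomorphism $\Omega\cong\mathbb C$.

**Lemma 4.** If $\xi$ is graded and $M\ge1$, the forms $\omega_e$ with $e\in N$ do not span the differentials of $\mathbb C(X)$ over $\mathbb C$.

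*Proof.* Suppose that they do. Choose $d=\dim X$ vectors of $N$ whose forms have a nonzero wedge product. This product depends only on the component of the wedge of the vectors in $\bigotimes_j\bigwedge^{d_j}\mathbb C^{M_j}$. By Lemma 3, applied to each factor, there are charts $\nu_j$ of $X_j$ such that $\nu=\bigoplus\nu_j$ maps $N$ onto $\mathbb R^d$.

The varieties, charts and matrices below are described by finitely many algebraic data. They specialize, with the same properties, for almost all $\kappa$. The constructions are carried out for each such $\kappa$.

*Step 1: many monomials of small height.* Put
$$H=H_\ell^2,\qquad a_j=H/H_j,\qquad V=\prod_ja_j^{d_j}.$$
The numbers $a_j$ and $a_j/a_{j+1}$ are infinite, while $a_1$ and $\log V$ are $o(H)$.

For each $e$ in the unit ball of ${}^*N$, round $(a_je_j)_j$ to an integer vector. Keep one vector for each value of $\nu$, and call the resulting set $\mathcal E$. These values come within $O(1)$ of every point of a region of volume $\asymp V$. Hence $|\mathcal E|\ge cV$ for a standard $c>0$. The monomials $\eta^e$, $e\in\mathcal E$, are linearly independent on $X$.

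Expanding in an orthonormal basis $n^1,n^2,\dots$ of $N$ gives
$$h\big((\xi^e)_{e\in\mathcal E}\big)\le\sum_i\|(a_jn^i_j)_j\|_\xi+O(H_\ell)=o(H).\tag{4}$$

*Step 2: an auxiliary relation.* Choose a transcendence basis $w_j$ among the coordinates of $X_j$, and fix a basis of $\mathbb K_j(X_j)$ over $\mathbb K_j(w_j)$. Multiplication by the coordinates and their inverses is represented by matrices of rational functions with a common denominator $q_j(w_j)$. All their coefficients have height $o(H_j)$.

Put $b_j=\lceil(2M+1)a_j\rceil$. Let $f$ be a Laurent polynomial whose exponents have $\ell^1$-norm at most $b_j$ in block $j$. Denote by $\mathbf M(f)$ the matrix of multiplication by $f\prod q_j^{b_j}$ on the function field of $X$, in the product basis. This matrix has standard size, and its entries are polynomials of degree $O(a_j)$ in $w_j$. Thus $f=0$ on $X$ amounts to $O(V)$ linear equations in the coefficients of $f$. Their coefficient array has height $\sum_jb_j\,o(H_j)=o(H)$.

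Choose a standard integer $J$ such that $J|\mathcal E|$ is at least twice the number of equations. Let $b=\lfloor a_1/J\rfloor$, and let $\chi$ be a coordinate of $X_1$. By (T2), there are Laurent polynomials $f_0,\dots,f_{J-1}$ supported on $\mathcal E$, not all zero and of joint height $o(H)$, such that
$$\sum_{l<J}\chi^{lb}f_l=0\quad\text{on }X.\tag{5}$$

*Step 3: the index is large.* Since $\xi_j$ is generic in $X_j$, the functions $s_j=w_j-w_j(\xi)$ form a system of local parameters of $X$ at $\xi$. Let $\sigma$ be the least index of the $f_l$ for the weights $a_j$, attained at a monomial $s^\mu$. Let $\beta_l$ be the coefficient of $s^\mu$ in $f_l$.

By minimality and (5), $\chi(\xi)^b$ is a root of the nonzero polynomial with coefficients $\beta_l$. Hence
$$h(\beta)+\log2\ge b\,h(\chi(\xi))\asymp H.\tag{6}$$

For an upper bound, let $\zeta$ be a coordinate of $X_j$ or its inverse, and write $\zeta=\zeta(\xi)(1+g(s_j))$. The minimal equation of $\zeta$ over $\mathbb K_j(w_j)$ has a simple root at $\xi$. It can thus be written as $g=Q(s_j,g)$, where $Q$ has standard degree and height $O(H_j)$, and $Q(0,0)=Q_g(0,0)=0$.

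At a place $\mathfrak p$, let $\Theta$ be the maximum of $1$ and the absolute values of the coefficients of $Q$. Substituting $s_j=s_j'/\Theta^2$ and $g=g'/\Theta$ makes all coefficients of the equation at most $1$. By the method of majorants, the coefficient of $s_j^{\mu'}$ in $1+g$ is at most $R_{j,\mathfrak p}^{|\mu'|}$, where $R_{j,\mathfrak p}=c_{\mathfrak p}\Theta^2$. Here $c_{\mathfrak p}$ is standard, and equals $1$ at the finite places. After taking the maximum over $\zeta$, we have $\sum_{\mathfrak p}\log R_{j,\mathfrak p}=O(H_j)$.

Each $\eta^e/\xi^e$ with $e\in\mathcal E$ is a product of $O(a_1)$ such series. Its coefficient at $s^\mu$ is at most $\prod_jR_{j,\mathfrak p}^{|\mu_j|}$, multiplied by $2^{O(a_1+|\mu|)}$ at the infinite places. Together with (4), this gives
$$h(\beta)\le o(H)+O\Big(\sum_j|\mu_j|H_j\Big)=o(H)+O(\sigma H).$$
Comparison with (6) shows that $\sigma$ exceeds a positive standard number.

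*Step 4: the product theorem.* Choose $f_l\ne0$. It is nonzero on $X$, so $G=\det\mathbf M(f_l)$ is a nonzero polynomial in $w$. It has degree $O(a_j)$ in $w_j$ and height $o(H)$. By the Cayley–Hamilton theorem, $f_l$ divides $G$ in the local ring at $\xi$. Hence $G$ has index at least $\sigma$ at $w(\xi)$.

Apply (T3) with $\delta_j\asymp a_j$. Some $w_j(\xi)$ is then a zero of a nonzero polynomial of standard degree and height $o(H)/a_j=o(H_j)$. This contradicts the algebraic independence of $w_j(\xi)$ over $\mathbb K_j$. ∎

**Lemma 5.** Let $M\ge1$, and suppose that $h(\xi^e)$ is infinite for all nonzero $e\in\mathbb Z^M$. If $\|e\|_\xi=O(|e|)$ on a subspace $K^+\subseteq{}^*\mathbb R^M$, then $\operatorname{td}(\xi/\mathbb K_0)>\dim K^+$.

*Proof.* As $H$ varies, the spaces $\{e\in\mathbb Q^M:\|e\|_\xi=O(H)\}$ form a flag. In a basis of $\mathbb Z^M$ adapted to it, $\xi$ is graded. Define $X$ and $N$ by (3). Since $\mathbb K_j$ contains $\mathbb K_0$ and all earlier blocks, $\operatorname{td}(\xi/\mathbb K_0)\ge\dim X$.

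Multiply block $j$ by $H_j$, and take an orthonormal basis of the image of $K^+$. The standard parts of these vectors are orthonormal and lie in $N$. So $\dim N\ge\dim K^+$. It remains to prove that $\dim X>\dim N$ for every nonempty graded tuple, which we do by induction on $M$.

Let $\Bbbk\subset\mathbb C$ be a countable algebraically closed field over which $X$ and $N$ are defined. Choose $\theta_1,\dots,\theta_\ell\in\mathbb C$ linearly independent over $\Bbbk$. Let $\theta$ multiply block $j$ by $\theta_j$, and put $K=\theta^{-1}N$. Let $\mathcal D$ consist of the derivations of $\mathbb C(X)/\mathbb C$ with $\partial\log\eta\perp K$.

The differentials of a product form a direct sum, on which $\theta$ acts invertibly. Lemma 4 therefore gives $\mathcal D\ne0$. Let $\Lambda\ne\mathbb Q^M$ be as in Lemma 1.

A rational vector $e$ lies in $\Lambda$ exactly when $\sum_j\theta_j\omega_{e_j}$ lies in the span of the forms attached to $N$. This span is defined over $\Bbbk(X)$, over which the $\theta_j$ remain independent. So the condition holds exactly when each $\omega_{e_j}$ lies in the span. Hence $\Lambda$ is a direct sum of subspaces of the blocks.

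The tuple $\xi^\Lambda$ is therefore graded. Its space (3) is $N\cap\Lambda$, and its variety has dimension $d'=\operatorname{td}(\eta^\Lambda/\mathbb C)$. By induction, or trivially if $\Lambda=0$, we have $d'\ge\dim(N\cap\Lambda)$. The constants of $\mathcal D$ include $\eta^\Lambda$, so Lemma 1 gives
$$\dim X-d'\ge1+\dim N-\dim(N\cap\Lambda).$$
Adding the two inequalities finishes the proof. ∎

### D. Combining the two cases

A relation may link a coordinate of bounded height with one of large height, so Lemmas 2 and 5 cannot simply be added. We handle this by using two independent copies of the exponents.

Since $\mathbb Q$ is algebraically closed in ${}^*\mathbb Q$, the ring ${}^*\mathbb Q\otimes_{\mathbb Q}{}^*\mathbb Q$ is a domain. Embed it in $\mathbb C$, and let $\iota,\iota':{}^*\mathbb Q\to\mathbb C$ be the embeddings of the two factors. Then
$$\iota(a)=\iota'(a)\ \Longrightarrow\ a\in\mathbb Q.\tag{7}$$

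**Lemma 6.** If $\xi$ is independent and $K=K(\xi)$ is not defined over $\mathbb Q$, then $\operatorname{td}(\xi)>\dim(\iota K\cap\iota'K)$.

*Proof.* Let $\Lambda_0=\{e\in\mathbb Q^M:\|e\|_\xi=O(1)\}$. After a change of basis, $\xi=(\xi^0,\xi^+)$, where the first block corresponds to $\Lambda_0$. Let $\pi$ be the projection to the second block.

Choose a matrix $\Pi$ whose rows form a basis of $K$, which contains an identity submatrix, and whose entries have absolute value at most $1$. It is obtained by normalizing a largest maximal minor.

If $\xi^+$ is empty, the assertion follows from Lemma 2. Indeed, $\iota K=\iota'K$ would give $\iota\Pi=\iota'\Pi$, and $\Pi$ would be rational by (7).

Otherwise, let $\bar K$ be the row space of $\operatorname{st}\Pi$. Let $\mathcal O$ be the ring of elements $O(1)$ of ${}^*\mathbb Q$. The ring $\mathcal O\otimes_{\mathbb Q}\mathcal O$ is embedded in $\mathbb C$, and it maps to ${}^*\mathbb R$ by $a\otimes b\mapsto a\operatorname{st}(b)$. Comparing minors gives
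$$\operatorname{rank}\begin{pmatrix}\iota\Pi\\ \iota'\Pi\end{pmatrix}\ge\operatorname{rank}\begin{pmatrix}\Pi\\ \operatorname{st}\Pi\end{pmatrix}.$$
With $r=\dim\pi\bar K$, it follows that
$$\dim(\iota K\cap\iota'K)\le\dim(K\cap\bar K)\le\dim K(\xi^0)+r.\tag{8}$$

Choose $r$ rows of $\Pi$ whose standard parts have independent projections. Each such row $e=(e^0,e^+)$ satisfies $\|e^+\|_{\xi^+}=\|e^0\|_{\xi^0}=O(1)$. As their standard parts are independent, the vectors $e^+$ span an $r$-dimensional space on which $\|\cdot\|_{\xi^+}=O(|\cdot|)$. Lemma 5 gives $\operatorname{td}(\xi^+/\mathbb K_0)>r$, and Lemma 2 gives $\operatorname{td}(\xi^0)\ge\dim K(\xi^0)$. Add these inequalities and use (8). ∎

**Theorem 1.** Let $\xi$ be independent and $K=K(\xi)$. Let $X$ be the Zariski closure of $\xi$ over $\overline{\mathbb Q}$, with coordinate functions $\eta$. Let $\mathcal D$ consist of the derivations of $\mathbb C(X)/\mathbb C$ with $\partial\log\eta\perp\iota K\cap\iota'K$, and let $\Lambda$ be as in Lemma 1. Then $K\cap\Lambda$ is defined over $\mathbb Q$.

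*Proof.* Put $K''=\iota K\cap\iota'K$. The rank in Lemma 1 satisfies $\varrho\ge\dim X-\dim K''$. That lemma gives
$$\dim X-\operatorname{td}(\xi^\Lambda)\ge\varrho+\dim K''-\dim(K''\cap\Lambda).$$
Hence $\operatorname{td}(\xi^\Lambda)\le\dim(K''\cap\Lambda)$. Now apply Lemma 6 to $\xi^\Lambda$. ∎

## IV. SAMPLE-BASED FUNCTIONAL OBSERVABILITY FROM ARBITRARY SAMPLES

### A. Zeros of the output

We first need a variant of the Wronskian argument of [10], [11], in which only one term has to differ from the others.

**Lemma 7.** Let $R\in\{1,2\}$. For $2\le j\le v$, let $g_j$ be a holomorphic germ at $0\in\mathbb C$, and let $\phi_j\not\equiv0$ be a holomorphic germ with values in $\mathbb C^R$ and $\phi_j(0)=0$. Let $P$ be the set of $p\in\mathbb C^R$ for which the constant $1$ lies in the $\mathbb C$-span of the functions $g_j(s)\exp(p\cdot\phi_j(s))$.

1. If $R=1$, then $|P|\le\Delta$.
2. If $R=2$, then any $\Delta^2+1$ points of $P$ include $\Delta+1$ collinear points.

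*Proof.* Put $g_1=1$ and $\phi_1=0$. Group the indices according to $\phi_j$, so that $1$ forms its own group. In each group, discard indices until the remaining $g_j$ are a basis of the original span. Then $P$ lies in the set $W$ of those $p$ for which the remaining functions $g_j\exp(p\cdot\phi_j)$ are linearly dependent.

The $i$th derivative of such a function is $\exp(p\cdot\phi_j)$ times a polynomial of degree at most $i$ in $p$. The vanishing of the Wronskian therefore defines $W$ by polynomials of degree at most $0+1+\dots+(v-1)=\Delta$.

Let $Y\subseteq W$ be an irreducible algebraic curve. We claim that a nonzero linear form is constant on $Y$. The Taylor coefficients of our functions at $s=0$ are polynomials in $p$, and their matrix is rank deficient on $Y$. So there are regular functions $b_j$ on $Y$, not all zero, with
$$\sum_jb_j(p)g_j(s)\exp(p\cdot\phi_j(s))=0.$$

If the claim fails, then for all small $s\ne0$ the exponents of different groups have nonconstant differences on $Y$. Their exponentials are then linearly independent over $\mathbb C(Y)$. Indeed, differentiating a shortest relation would make the exponential of such a difference rational, which is impossible at a pole of the difference. Hence $\sum b_j(p)g_j(s)$ vanishes identically in each group. This forces all $b_j=0$ and proves the claim.

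For $R=1$, the claim gives $W\ne\mathbb C$, so $|W|\le\Delta$.

For $R=2$, every curve in $W$ is a line, and in particular $W\ne\mathbb C^2$. Let $\delta$ be the degree of the greatest common divisor of the defining polynomials. By Bézout's theorem, $W$ consists of at most $\delta$ lines and at most $(\Delta-\delta)^2$ further points. A subset with at most $\Delta$ points on each line has at most $\delta\Delta+(\Delta-\delta)^2\le\Delta^2$ elements. ∎

**Theorem 2.** For each $v\ge2$ there are an integer $L_v$ and a finite set $E_v$ of nonzero algebraic numbers, containing $1$, with the following property. Let $\alpha_1,\dots,\alpha_v\in\mathbb C^\times$ and $c_1,\dots,c_v\in\mathbb C$. Suppose that $c_1\ne0$ and that no $\alpha_j/\alpha_1$ with $j\ge2$ is a root of unity. If
$$c_1\alpha_1^t+\dots+c_v\alpha_v^t=0$$
on a set $Z$ of more than $\Delta^2$ integers, then there is an integer $m\ge1$ such that both of the following hold:

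(a) $\Delta+1$ elements of $Z$ lie in a grid of length $L_v$ and step $m$;

(b) $(\alpha_j/\alpha_1)^m\in E_v$ for some $j\ge2$.

*Proof.* Normalize $\alpha_1=c_1=1$ and assume that $|Z|=\Delta^2+1$. In Steps 1–4 we find an $L_v$ for which (a) holds. Step 5 deduces (b) for the same $m$.

*Step 1: algebraic data.* Consider the ring $\mathbb Q[\alpha_j^{\pm1},c_j]$. By Noether normalization, there is a number $d_0$ such that each nonzero element has a nonzero image under some homomorphism to a number field of degree at most $d_0$. Apply this to $\prod_{j\ge2}(\alpha_j^{m_0}-1)$, where $m_0$ is a common multiple of the orders of all roots of unity of degree at most $d_0$. We obtain algebraic data that satisfy the hypotheses with the same set $Z$.

*Step 2: a sequence of counterexamples.* Suppose that no length works. For each $\kappa$, choose an algebraic counterexample to (a) with length $\kappa$. This gives $\alpha_j,c_j\in\Omega$ and a set $Z\subset{}^*\mathbb Z$ of $\Delta^2+1$ elements.

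Call a subset of $Z$ *commensurable* if all ratios of its nonzero differences are standard rational numbers. Such a subset lies in a grid of standard length. By construction, no $\Delta+1$ elements of $Z$ are commensurable.

The elements $\alpha_j$, $\alpha_j^t$ ($t\in Z$) and the nonzero $c_j$ generate a finitely generated subgroup of $\Omega^\times$. Let $\xi$ be a basis of it modulo torsion, and use the notation of Theorem 1. Up to standard roots of unity, we have $\alpha_j=\xi^{e_j}$ and $\alpha_j^t=\xi^{e_{j,t}}$, with standard integer vectors $e_j$ and $e_{j,t}$. For $j\ge2$,
$$e_{j,t}-te_j\in K,\qquad e_j\notin K.\tag{9}$$
Since $\xi$ is generic in $X$, each equation $1+\sum_{j\ge2}c_j\alpha_j^t=0$ with $t\in Z$ becomes an identity between regular functions on $X$.

*Step 3: a suitable derivation.* We claim that, for each $j\ge2$, some difference $e_{j,t}-e_{j,t'}$ lies outside $\Lambda$. Suppose not. Take $t,t',t''\in Z$ with $t'\neq t''$, and put
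$$\vartheta=\frac{t-t''}{t'-t''},\qquad e=e_{j,t}-e_{j,t''},\qquad e'=e_{j,t'}-e_{j,t''}.$$
By (9), $e-\vartheta e'\in K\cap\Lambda$ and $e'\notin K$. By Theorem 1, there is a rational linear form that vanishes on $K\cap\Lambda$ but not at $e'$. Applying it gives $\vartheta\in\mathbb Q$. Then all of $Z$ is commensurable, a contradiction.

Since $\mathcal D$ is a vector space over an infinite field, we can choose one $\partial\in\mathcal D$ such that, for every $j\geq2$, the vector $\partial\log\eta$ is not orthogonal to such a difference. Write $\partial\log\eta=\psi+\psi'$ with $\psi\perp\iota K$ and $\psi'\perp\iota'K$. By (9),
$$e_{j,t}\cdot\partial\log\eta=\iota(t)\,e_j\cdot\psi+\iota'(t)\,e_j\cdot\psi'.\tag{10}$$
In particular, none of the pairs $(e_j\cdot\psi,\,e_j\cdot\psi')$ with $j\ge2$ is zero.

*Step 4: the instants as points of the plane.* Choose a smooth complex point of $X$ at which $\psi$ and $\psi'$ are regular and these pairs are nonzero. Let $s$ parametrize the integral curve of $\partial$ through this point. Put
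$$\phi_j(s)=\int_0^s(e_j\cdot\psi,\,e_j\cdot\psi'),\qquad p_t=(\iota(t),\iota'(t))\in\mathbb C^2.$$
Let $g_j(s)$ be the restriction to the curve of the function corresponding to $c_j$.

By (10), the function corresponding to $\alpha_j^t$ restricts to a constant multiple of $\exp(p_t\cdot\phi_j(s))$. The identities of Step 2 thus place the $\Delta^2+1$ distinct points $p_t$ in the set $P$ of Lemma 7. Hence $\Delta+1$ of them are collinear.

Collinearity gives $\iota(\vartheta)=\iota'(\vartheta)$ for each ratio $\vartheta$ of differences of the corresponding instants. By (7), these instants are commensurable. This contradiction proves (a).

*Step 5: the exceptional set.* For each set $S\subseteq\{0,\dots,L_v\}$ with $\Delta+1$ elements, define
$$Y_S=\Big\{(g,\beta)\in\mathbb C^{v-1}\times(\mathbb C^\times)^{v-1}:\ 1+\sum_{j\ge2}g_j\beta_j^p=0\ \text{ for all }p\in S\Big\}.$$
On each irreducible component of $Y_S$, some $\beta_j$ is constant. Otherwise the component would contain a holomorphic arc on which no $\beta_j$ is constant. Lemma 7 with $\phi_j(s)=\log(\beta_j(s)/\beta_j(0))$ would then give $|S|\le\Delta$.

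The constant is algebraic, because the component is defined over $\overline{\mathbb Q}$. Let $E_v$ consist of $1$ and one such constant for each of the finitely many components of the sets $Y_S$.

Now return to the original complex data. By (a), the set $Z$ contains $t_0+mS$ for some $t_0$ and $S$. The point with $g_j=c_j\alpha_j^{t_0}$ and $\beta_j=\alpha_j^m$ lies in $Y_S$, which proves (b). ∎

### B. Sampling strategies

Theorem 2 shows that failure requires a coincidence in the sampling sequence and a coincidence in the spectrum, at the same step $m$. It is enough to exclude either one.

**Theorem 3.** Let Assumption 1 hold, and suppose that no target ratio is a root of unity. Let $t_1<\dots<t_k$ be any sampling sequence with
$$k\ge\binom v2^2+1.$$
Then $(A,C,F)$ is sample-based functionally observable, unless there is an $m\ge1$ such that $\Delta+1$ instants lie in a grid of length $L_v$ and step $m$, and $\gamma^m\in E_v$ for some target ratio $\gamma$. In particular, each of the following conditions is sufficient.

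1. No target ratio has a positive power in $E_v$.
2. No grid of length $L_v$ contains more than $\Delta$ of the instants.

*Proof.* Suppose that (2) fails, and take $x_0\in\ker O_{\rm s}(A,C)\setminus\ker O(A,F)$. By functional observability, both $C$ and $F$ are defined modulo $\ker O(A,C)$. In this quotient, decompose $x_0=\sum_\mu x_\mu$ along the eigenspaces of $A_{\rm ob}$.

The sequence $FA^tx_0=\sum_\mu\mu^tFx_\mu$ is not identically zero. So $Fx_\lambda\ne0$ for some $\lambda$, and this $\lambda$ is an eigenvalue of $A_{\rm ob,F}$. By observability of the quotient, some row $c$ of $C$ satisfies $cx_\lambda\ne0$.

The sequence $\sum_\mu(cx_\mu)\mu^t$ vanishes at every $t_i$. Apply Theorem 2 with $\alpha_1=\lambda$. ∎

**Remark 1.** Roots of unity have to be excluded. For a single output, if $(\mu/\lambda)^m=1$ for a target ratio, then the signal $\lambda^t-\mu^t$ shows that (2) fails for every sampling sequence in $m\mathbb N$. Ratios between two modes that do not appear in $z$ are unrestricted.

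### C. Relaxing the conditions for rational systems

For rational matrices, only finitely many ratios remain exceptional. The condition on grids becomes a spacing condition that is the same for all systems of a given order.

**Corollary 1.** For each $n\geq2$ there are a finite set $E_n'$ and an integer $T_n$ with the following property. Let $A\in\mathbb Q^{n\times n}$, let Assumption 1 hold, and suppose that no target ratio is a root of unity. Then any $k\ge\Delta^2+1$ samples give sample-based functional observability, provided that either

1. no target ratio belongs to $E_n'$, or
2. $t_{i+\Delta}-t_i>T_n$ for all $i\le k-\Delta$.

*Proof.* Every target ratio has degree at most $n^2$. Let $E_n'$ be the set of numbers $\gamma$ of degree at most $n^2$ that have a positive power in some $E_v$ with $v\le n$. Since $h(\gamma^m)=m\,h(\gamma)$, these numbers have bounded height. Thus $E_n'$ is finite by Northcott's theorem.

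The elements of $E_n'$ that are not roots of unity have positive height. Hence the step $m$ in Theorem 3 is at most a number $m_n$ that depends only on $n$. Take $T_n=m_n\max_{v\le n}L_v$. ∎

## V. APPLICATION TO LEAST SQUARES ESTIMATION

### A. Estimator design

Let Assumption 1 and condition 1 of Theorem 3 hold. After subtracting the known input response, we may take $u=0$. Store the last $k=\Delta^2+1$ samples in a vector $Y$, and let $\Phi$ have block rows $CA^{t_i-t_1}$. With the Moore–Penrose inverse $\Phi^\dagger$, put
$$\hat z(t)=FA^{t-t_1}\Phi^\dagger Y,\qquad t\ge t_1.$$
For exact measurements, $\Phi^\dagger Y-x(t_1)$ lies in $\ker\Phi$. By Theorem 3, this kernel lies in $\ker O(A,F)$, so $\hat z(t)=z(t)$.

The buffer length is independent of the gaps between the samples, and $\Phi$ need not have full column rank. The result concerns uniqueness and does not bound the amplification of noise.

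### B. An example

Recurrences with quadratically many zeros go back to Bavencoffe and Bézivin [23]. The following trinomial family shows that removing finitely many ratios does not remove them.

**Proposition 1.** For each $v\ge2$ there are rational single-output systems of order $v$ that satisfy Assumption 1 and condition 1 of Theorem 3, but are not sample-based functionally observable for some sequence of $\Delta$ instants.

*Proof.* For rational $b\ne0$, consider $y(t+v)=y(t+1)+b\,y(t)$. Take the state $x(t)=(y(t),\dots,y(t+v-1))^\top$, and let $z$ be its last entry.

The initial state $x_0=(0,\dots,0,1)^\top$ satisfies $Fx_0=1$ and $CA^lx_0=0$ for $l\le v-2$. Since $A^{i+jv}=A^i(A+bI)^j$, the output vanishes at the $\Delta$ distinct instants $i+jv$ with $i,j\ge0$ and $i+j\le v-2$.

For all but finitely many $b$, the eigenvalues are distinct. If $\alpha$ and $\gamma\alpha$ are eigenvalues with $\gamma\ne1$, then $(\gamma^v-1)\alpha^{v-1}=\gamma-1$. So each value of $\gamma$ occurs for only finitely many $b=\alpha^v-\alpha$. For all but finitely many rational $b$, no ratio therefore lies in $E_v'$, and condition 1 holds. ∎

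## VI. CONCLUSION

We considered functionally observable discrete-time systems whose observable part is nonsingular and diagonalizable, with $v$ distinct eigenvalues. If no target ratio has a positive power in the finite set $E_v$, the worst-case number of arbitrary samples needed lies between $\binom v2+1$ and $\binom v2^2+1$. If only pathological periods are excluded, the same upper bound holds for all sampling sequences with at most $\binom v2$ instants in each grid of length $L_v$.

Three questions remain open here. The proof gives no value for $L_v$, although $E_v$ can be computed from $L_v$ by elimination. It does not cover Jordan blocks in the observable part. Finally, we do not know whether $E_v$ can be reduced to $\{1\}$, which would give a polynomial bound for the zeros of every simple nondegenerate recurrence.

## REFERENCES

[1] I. Krauss, V. G. Lopez, and M. A. Müller, "On sample-based functional observability of linear systems," arXiv preprint, June 2025.

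[2] T. Fernando, H. Trinh, and L. Jennings, "Functional observability and the design of minimum order linear functional observers," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[3] L. Y. Wang, C. Li, G. G. Yin, L. Guo, and C.-Z. Xu, "State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[4] S. Zeng and F. Allgöwer, "A general sampled observability result and its applications," in *Proc. IEEE Conf. Decision and Control*, 2016.

[5] I. Krauss, V. G. Lopez, and M. A. Müller, "Sample-based observability of linear discrete-time systems," in *Proc. IEEE Conf. Decision and Control*, 2022.

[6] R. M. Jungers, W. P. M. H. Heemels, and A. Kundu, "Observability and controllability analysis of linear systems subject to data losses," arXiv:1609.05840.

[7] W. M. Schmidt, "The zero multiplicity of linear recurrence sequences," *Acta Math.*, vol. 182, 1999.

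[8] J.-H. Evertse, H. P. Schlickewei, and W. M. Schmidt, "Linear equations in variables which lie in a multiplicative group," *Ann. of Math.*, vol. 155, 2002.

[9] F. Amoroso and E. Viada, "On the zeros of linear recurrence sequences," *Acta Arith.*, vol. 147, 2011.

[10] E. Bombieri, J. Mueller, and U. Zannier, "Equations in one variable over function fields," *Acta Arith.*, vol. 99, 2001.

[11] J.-H. Evertse and U. Zannier, "Linear equations with unknowns from a multiplicative group in a function field," arXiv:math/0401231.

[12] B. Zilber, "Exponential sums equations and the Schanuel conjecture," *J. London Math. Soc.*, vol. 65, 2002.

[13] OpenAI, "The abelian Zilber–Pink conjecture," preprint, github.com/openai/math, 2026.

[14] P. Vojta, "Siegel's theorem in the compact case," *Ann. of Math.*, vol. 133, 1991.

[15] G. Faltings, "Diophantine approximation on abelian varieties," *Ann. of Math.*, vol. 133, 1991.

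[16] G. Rémond, "Inégalité de Vojta généralisée," *Bull. Soc. Math. France*, vol. 133, 2005.

[17] P. Habegger, "On the bounded height conjecture," *Int. Math. Res. Not.*, 2009.

[18] E. Bombieri, D. Masser, and U. Zannier, "Intersecting a plane with algebraic subgroups of multiplicative groups," *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)*, vol. 7, pp. 51–80, 2008.

[19] S. David and P. Philippon, "Minorations des hauteurs normalisées des sous-variétés des tores," *Ann. Sc. Norm. Super. Pisa Cl. Sci. (4)*, vol. 28, 1999.

[20] J.-H. Evertse, "An explicit version of Faltings' Product Theorem and an improvement of Roth's lemma," *Acta Arith.*, vol. 73, 1995.

[21] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, 1971.

[22] P. Deligne, "Théorie de Hodge II," *Publ. Math. IHÉS*, vol. 40, 1971.

[23] E. Bavencoffe and J.-P. Bézivin, "Une famille remarquable de suites récurrentes linéaires," *Monatsh. Math.*, vol. 120, 1995.

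[24] W. Jian and K. He, "Decidability of the Skolem problem for integer linear recurrence sequences," arXiv:2612.20482.
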